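# Parameters for Privacy: A Sharp Tradeoff Between Model Size, Training Error, and Membership Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that memorizes its training labels need not reveal its training inputs. For least squares on Gaussian data, Tan, Mason, Javadi, and Baraniuk showed that the advantage of a membership inference adversary without labels tends to one as the number of parameters $p$ grows. Their curve also passes through zero when $p$ is about twice the number $n$ of training points. We prove that this zero marks a limit for all linear models. For any input distribution, any $p$ features, any sub-Gaussian label noise, and any training algorithm, a model with membership advantage $\delta$ has training error at least
$$\Big(1-\frac{p+2}{2n}\Big)_+^2-O\Big(\delta\log\frac e\delta\Big)$$
in units of the noise variance. The leading term is asymptotically exact, and the order of the correction is optimal. In particular, interpolation takes $n$ parameters, but interpolation with vanishing advantage takes $(2-o(1))n$. The main tool is a distribution-free Marchenko–Pastur bound that remains valid when the test loss is capped.

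## 1 Introduction

Membership inference (MI) asks whether a given record was used to train a model [1, 2]. An adversary who knows the record's label can attack an interpolating model by checking whether that label is fitted. Tan et al. [3] therefore study a *blind* adversary, who sees only an input and the model's prediction on it. They show that minimum-norm regression on Gaussian data becomes fully exposed as $\gamma=p/n\to\infty$, and they recommend smaller models when privacy matters.

Their formula has a second branch. When the data dimension is much larger than $p$, it reduces to the total variation distance
$$\mathsf A(\gamma)=\mathrm{TV}\Big(\mathcal N(0,1),\ \mathcal N\big(0,\tfrac1{\gamma-1}\big)\Big),\qquad\gamma>1.\tag{1}$$
This falls from one to zero on $1<\gamma\le2$ before rising again. The zero appears there as a coincidence between two variances, for one estimator and one choice of features. One might expect better features or a better algorithm to give a private interpolator with barely more than $n$ parameters.

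*We show that no choice of features or algorithm moves the zero below $\gamma=2$.* More generally, we determine the smallest training error that a linear model of a given size can reach while hiding its training inputs (Theorems 3.2 and 4.1). The rising branch of (1), in contrast, can be removed by choosing a different interpolator (Theorem 4.2).

**Related work.** Later studies of model size and privacy analyze particular algorithms, including regularized logistic regression [4], Langevin diffusion [5], and private gradient descent [6]. Lower bounds for general algorithms derive leakage from accuracy [7] or overfitting [8], and they give the adversary the whole record. Cheng et al. [9] and Cheng and Barber [10] ask when accuracy requires small training error. We know of no earlier lower bound on the number of parameters needed to fit noisy data while resisting MI. The question is in the spirit of the law of robustness [11]. Its analogue over finite fields is the oblivious key-value store [12], for which about $n$ field elements suffice.

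The closest results concern double descent. Muthukumar et al. [13] bound the test error of interpolators from below. Holzmüller [14] proves that label noise contributes at least $\sigma^2n/(p+1-n)$ to the expected test error of ridgeless regression, for essentially any feature map. Mourtada [15] gives related distribution-free bounds, including a Marchenko–Pastur bound on the expected resolvent trace. Ghosh and Belkin [16] trade training error against test error, with a sharp bound when the whitened features have a Marchenko–Pastur spectrum.

These results bound a *mean squared* test error, which rare inputs can dominate. They therefore give no positive lower bound on membership advantage. Theorem 3.4 removes this obstacle. Its proof combines the leave-one-out argument of [14, 15] with weights from robust scatter estimation [17], the unbiasedness of least squares under determinantal sampling [18, 19, 20], and a maximal inequality of the kind used in model selection [21].

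**Contributions.**

1. We prove a finite-sample tradeoff between size, training error, and membership advantage for all linear models, with no assumption on the features.
2. We show that the double descent peak is universal in distribution as well as in mean square. Under Gaussian noise, every interpolator with $p/n\to1$ has advantage tending to one, at nearly the rate in (1).
3. We attain the leading term of the tradeoff by rescaled ridge regression, even against an adversary who sees all the parameters. A variant attains the order of the correction.
4. For every $\gamma>2$ we give an exact interpolator with vanishing advantage and the smallest test error that this allows.

## 2 The Blind Membership Inference Problem

Let $\mathcal D$ be a distribution of pairs $(x,y)$, where $x$ has law $\mu$ on an arbitrary measurable space. We write $y=f^*(x)+\sigma(x)\epsilon$ with $\sigma(x)>0$ and assume
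$$\mathbb E[\epsilon\mid x]=0,\qquad\mathbb E[\epsilon^2\mid x]=1,\qquad\mathbb E[e^{t\epsilon}\mid x]\le e^{K^2t^2/2}\quad(t\in\mathbb R).\tag{2}$$
The noise is *Gaussian* if $\epsilon\sim\mathcal N(0,1)$ independently of $x$, in which case $K=1$. We write $|\cdot|$ for the Euclidean norm.

A *linear model with $p$ parameters* is a function $f_S(x)=\theta^\top\phi(x)$. The measurable feature map $\phi$ takes values in $\mathbb R^p$ and is fixed or drawn independently of the data. A training algorithm is any rule for choosing $\theta$ from the training set $S$. It may be randomized and may depend on $\mathcal D$. We use the experiment of [2, 3].

**Experiment 1.**

1. Draw $S=((x_i,y_i))_{i\le n}$ from $\mathcal D^n$ and train $f_S$.
2. Draw a uniform bit $m$ and a uniform index $I\in\{1,\dots,n\}$.
3. Put $x_0=x_I$ if $m=1$. Draw a fresh $x_0\sim\mu$ if $m=0$.
4. Give $(x_0,f_S(x_0))$ to the adversary, who outputs a bit.

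As in [3, Section 2], the adversary knows $\mathcal D$ and the algorithm. A *white-box* adversary also receives $\phi$ and $\theta$. Neither receives the label of $x_0$.

**Definition 2.1.** The *advantage* of an adversary $\mathcal A$ is $\Pr(\mathcal A=1\mid m=1)-\Pr(\mathcal A=1\mid m=0)$. The *training error* of the algorithm is
$$\tau=\mathbb E\,\frac1n\sum_{i=1}^n\frac{(y_i-f_S(x_i))^2}{\sigma(x_i)^2}.$$
The algorithm *interpolates* if $\tau=0$.

## 3 Theoretical Results

### 3.1 Membership Inference Via Thresholding

Our lower bounds need only the adversaries
$$\mathcal A_\alpha=\mathbf 1\big[\,|v(x_0)|\le\alpha\,\big],\qquad v=\frac{f_S-f^*}{\sigma},\qquad\alpha\ge0.$$
Up to centering and scaling, this is the test that [3] finds optimal on the falling branch of (1). Let $\delta\in[0,1]$ be any upper bound on the advantages of these adversaries, such as the optimal advantage. Let $U_m$ denote $v(x_0)$ given $m$.

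**Proposition 3.1.** *For all $a,T>0$, we have $\mathbb E\min(aU_0^2,T)\le a\,\mathbb EU_1^2+T\delta$.*

*Proof.* The difference $\mathbb E\min(aU_0^2,T)-\mathbb E\min(aU_1^2,T)$ equals
$$\int_0^T\big[\Pr(aU_1^2\le t)-\Pr(aU_0^2\le t)\big]\,dt.$$
The integrand is the advantage of $\mathcal A_{\sqrt{t/a}}$. ∎

### 3.2 Linear Models with Arbitrary Features

**Theorem 3.2.** *For every distribution satisfying (2), every linear model with $p$ parameters, and every training algorithm,*
$$\tau\ \ge\ \Big(1-\frac{p+2}{2n}\Big)_+^2-128K^2\,\delta\log\frac e\delta.\tag{3}$$
*In particular, every interpolating algorithm has $p\ge2n-2-23Kn\sqrt{\delta\log(e/\delta)}$.*

**Remark 3.3.** The features need not have any finite moments. We read $\delta\log(e/\delta)$ as zero at $\delta=0$. All remaining proofs are in Appendix B.

Without a privacy requirement, least squares on a well-specified model reaches training error $\tau\le1$ with about $n(1-\tau)$ parameters. With vanishing advantage, (3) requires about $2n(1-\sqrt\tau)$. The ratio $2/(1+\sqrt\tau)$ grows from one, when almost no noise is fitted, to two at interpolation. A smaller model can fit the noise this well only by straying further from $f^*$ at fresh inputs than at training inputs, and a threshold detects the difference.

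### 3.3 Fitting Noise Under a Capped Penalty

Proposition 3.1 controls only a capped second moment. A model with small advantage may be arbitrarily large on a small set of inputs, and it may choose that set after seeing the labels. The next theorem bounds what it can gain by doing so.

**Theorem 3.4.** *Assume (2), and let $V$ be a linear space of measurable functions of dimension at most $d$. Put $\gamma=(d+1)/n$. For $\lambda>0$, let $s\in(0,1)$ be the unique solution of*
$$(1-s)(1+\lambda/s)=\gamma,\tag{4}$$
*and put $c=64K^2\lambda/s$. Then for every $T\ge0$,*
$$\mathbb E\inf_{v\in V}\Big\{\frac1n\sum_{i=1}^n(\epsilon_i-v(x_i))^2+\int\min(\lambda v^2,T)\,d\mu\Big\}\ \ge\ s-ce^{-T/c}.\tag{5}$$

The number $s$ is the limiting value of the ordinary ridge objective for isotropic Gaussian features and pure-noise labels. Thus no features fit noise more cheaply than Gaussian ones, up to a term that is exponentially small in the cap. Theorem 3.2 uses $\lambda=1-\gamma/2$, for which $s=\lambda$. Letting $\lambda\to0$ instead gives a distributional form of Holzmüller's bound.

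**Corollary 3.5.** *Consider a sequence of problems and interpolating algorithms with $n\to\infty$, $p/n\to\gamma\in(1,\infty)$, and $K$ fixed. If $U_0$ converges in distribution to $U$, then $\mathbb EU^2\ge1/(\gamma-1)$.*

A lower bound on $\mathbb EU_0^2$ does not imply this, because second moments can drop in a weak limit.

### 3.4 Near the Interpolation Threshold

As $\gamma\downarrow1$, the Gaussian curve satisfies $1-\mathsf A(\gamma)\asymp\sqrt{(\gamma-1)\log(1/(\gamma-1))}$. Other features can improve on this by at most a constant times the square root of the logarithm.

**Theorem 3.6.** *Suppose the noise is Gaussian and $\zeta=(p+1-n)/n\in(0,1]$. Then every interpolating algorithm has*
$$\delta\ge1-4\sqrt\zeta\,\log(e/\zeta).$$

## 4 Optimally Mitigating Membership Inference Attacks

We match Theorem 3.2 in a Gaussian model with few relevant coordinates. Let $x=(u,z)\sim\mathcal N(0,I_p)$ with $u\in\mathbb R^k$, and let $y=\beta^\top u+\epsilon$ with Gaussian noise. We take $n\to\infty$, $p/n\to\gamma$, and $1\le k=o(n)$. The vector $\beta$ is arbitrary. The adversary knows it and the algorithm does not.

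Choose $n_0$ with $k=o(n_0)$ and $n_0=o(n)$. Let $\hat\beta$ be the least squares estimate from $(u_i,y_i)_{i\le n_0}$. Let $r\in\mathbb R^n$ have entries $r_i=y_i-\hat\beta^\top u_i$, and let $Z$ have rows $z_i^\top$. Each algorithm below releases
$$f_S(x)=\hat\beta^\top u+b^\top z$$
for some $b$ computed from $Z$ and $r$.

### 4.1 Rescaled Ridge Regression

**Theorem 4.1.** *Let $0<\gamma<2$.*

*(a) Put $\lambda=1-\gamma/2$, $\tilde b=(Z^\top Z+n\lambda I)^{-1}Z^\top r$, and $b=\sqrt{1-\lambda^2}\,\tilde b/|\tilde b|$. The optimal white-box advantage tends to zero, and $\tau\to(1-\gamma/2)^2$.*

*(b) There is $c_\gamma>0$ such that, for every sufficiently small $\delta>0$, some algorithm has optimal white-box advantage at most $\delta+o(1)$ and*
$$\lim\tau\le(1-\gamma/2)^2-c_\gamma\,\delta\log(1/\delta).$$

Together with (3), this determines the best limiting training error under Gaussian noise, over all input distributions, features, and algorithms. For $0<\gamma<2$ it is
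$$(1-\gamma/2)^2-\Theta_\gamma\big(\delta\log(1/\delta)\big)\qquad(\delta\to0).$$
The same expansion holds whether the adversary thresholds one prediction or sees every parameter.

### 4.2 Noise Addition in the Null Space

**Theorem 4.2.** *Let $\gamma>1$ and $b_0=Z^\dagger r$.*

*(a) With $b=b_0$, the optimal advantage in Experiment 1 tends to $\mathsf A(\gamma)$.*

*(b) Let $\gamma>2$ and $b=b_0+\sqrt{(1-|b_0|^2)_+}\;\xi$, where $\xi$ is a uniform unit vector in $\ker Z$. The algorithm interpolates, its optimal white-box advantage tends to zero, and its mean squared test error tends to $2$.*

Part (a) is the calculation of [3] in the present model. The noise defense in [3] perturbs predictions for non-members only, so it must recognize members at query time. In (b) the noise is part of the weights, which can be published.

The test error in (b), twice the Bayes error, is the best possible. An interpolator has $U_1=\epsilon_I$, so vanishing advantage forces $\liminf\mathbb EU_0^2\ge1$. The same factor of two appears in the perception–distortion tradeoff [22].

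## 5 More Complex Models

**Nonlinear features.** Theorem 3.2 covers latent space regression, random ReLU features, and Fourier features whenever the data are i.i.d. and satisfy (2). It also covers a last layer trained on any independently pretrained network.

**Binary labels.** If $y\in\{-1,1\}$ and $\Pr(y=1\mid x)\in[\pi,1-\pi]$ with $\pi>0$, Hoeffding's lemma gives (2) with $K^2=1/(4\pi(1-\pi))$. Reproducing such labels exactly with vanishing advantage therefore also takes $(2-o(1))n$ parameters.

**Unknown coefficients.** The calculations in [3] average over the true coefficients, so their adversary cannot subtract $f^*$. The threshold persists when the data dimension $D$ is much larger than $n$.

**Corollary 5.1.** *Let $x\sim\mathcal N(0,I_D)$ and $y=\beta^\top x+\mathcal N(0,\sigma^2)$, where $\beta\sim\mathcal N(0,I_D/D)$ is hidden from the adversary. Consider any interpolating algorithm on any $p$ features chosen independently of $\beta$ and the data. If all tests $\mathbf 1[|f_S(x_0)|\le\alpha]$ have advantage at most $\delta\le1$, then*
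$$128\,\delta\log\frac e\delta\ \ge\ \Big(1-\frac{p+1}{2n}\Big)_+^2-\frac{n+1}D.$$

## 6 Discussion and Conclusions

The two branches of the curve in [3] have different causes. Leakage above $\gamma=2$ comes from the minimum-norm rule, and in our example it disappears at the price of twice the Bayes error. Leakage below $\gamma=2$ affects every linear interpolator. Removing parameters can therefore drive the advantage to zero only down to about $2n$ of them. A smaller private model must give up interpolation, by the amount in (3).

Two questions remain. First, for exact interpolation under Gaussian noise as $\gamma\uparrow2$, we place the smallest advantage between constant multiples of $(2-\gamma)^2/\log(1/(2-\gamma))$ and $2-\gamma$. We do not determine its order. Second, our constructions use Gaussian noise, and other noise laws may require more than $2n$ parameters.

## Appendix A: Limitations

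The constructions show that the lower bound is sharp. They protect against blind adversaries on average and do not provide differential privacy. The lower bound concerns models that are linear in their trained parameters. We have not optimized the constant in (3), which is numerically informative only for small $\delta$.

## Appendix B: Proofs

Auxiliary notation is local to each subsection.

### B.1 Tools for the Lower Bound

**Lemma B.1.** *Condition on $x_1,\dots,x_n$ and write $\epsilon=(\epsilon_i)_{i\le n}$. If $M$ is a linear map of norm at most one and rank at most $j$, then $\mathbb E\exp(|M\epsilon|^2/4K^2)\le2^{j/2}$.*

*Proof.* Let $g$ be standard Gaussian on the range of $M$. The expectation equals $\mathbb E\exp\big(g^\top M\epsilon/(\sqrt2K)\big)$. By (2) this is at most $\mathbb E\exp(|g|^2/4)\le2^{j/2}$. ∎

The next lemma is a form of the unbiasedness of determinantal least squares [18, 19, 20]. We include a proof.

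**Lemma B.2.** *Let $G$ be a Poisson process with finite intensity measure $\nu$. Let $a$ be a bounded measurable map into $\mathbb R^d$, and let $M\succ0$. Put*
$$Q_G=M+\sum_{x\in G}a(x)a(x)^\top,\qquad Q=M+\int aa^\top d\nu.$$
*Then $\tilde{\mathbb E}[Y]=\mathbb E[Y\det Q_G]/\det Q$ is the expectation under a probability measure. For bounded measurable $\psi$,*
$$\tilde{\mathbb E}\,Q_G^{-1}=Q^{-1},\qquad\tilde{\mathbb E}\sum_{x\in G}\psi(x)Q_G^{-1}a(x)=\int\psi\,Q^{-1}a\,d\nu,\tag{6}$$
$$\tilde{\mathbb E}\sum_{x\in G}\psi(x)=\int\psi\,(1+a^\top Q^{-1}a)\,d\nu.\tag{7}$$

*Proof.* Give the points independent uniform arrival times in $[0,1]$. For an arbitrary square matrix $N$, let $Y_t$ be $N+(1-t)\int aa^\top d\nu$ plus the terms $aa^\top$ that have arrived by time $t$. Then
$$\frac d{dt}\mathbb E\det Y_t=\mathbb E\int\big[\det(Y_t+aa^\top)-\det Y_t-a^\top\mathrm{adj}(Y_t)a\big]\,d\nu=0$$
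by the matrix determinant lemma. Hence $\mathbb E\det(Q_G+N)=\det(Q+N)$ for every $N$. Taking $N=0$ gives the normalization. Taking $N$ of rank one gives $\mathbb E\,\mathrm{adj}\,Q_G=\mathrm{adj}\,Q$, which is the first identity.

The Mecke equation [23, Theorem 4.1] states that $\mathbb E\sum_{x\in G}F(x,G)=\int\mathbb EF(x,G+x)\,d\nu(x)$, where $G+x$ adds a point at $x$. Apply it to $F=\psi(x)\,\mathrm{adj}(Q_G)a(x)$ and use $\mathrm{adj}(Y+aa^\top)a=\mathrm{adj}(Y)a$ to get the second identity. Apply it to $F=\psi(x)\det Q_G$ to get (7). ∎

### B.2 Proof of Theorem 3.4

Write $V=\{b^\top z(\cdot):b\in\mathbb R^d\}$, and let $Z$ have rows $z_i^\top=z(x_i)^\top$. Put
$$L=2/s,\qquad B=\lambda L,\qquad\text{so that }c=32K^2B.$$
Fix $\kappa,R>0$. Let $\mu_R$ be the restriction of $\mu$ to $\{|z|\le R\}$, and let $\pi_R=\mu(|z|>R)$. Both $\kappa$ and $R$ are removed at the end.

**Step 1: Down-weighting inputs of high leverage.** For $Q\succ0$ and $j\in\{n-1,n\}$, define
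$$\omega_Q=\min\Big(1,\frac L{z^\top Q^{-1}z}\Big),\qquad\Phi_j(Q)=\kappa I+\sum_{i\le j}z_iz_i^\top+\lambda n\int\omega_Q\,zz^\top d\mu_R,$$
with $\omega_Q=1$ where $z=0$. The map $\Phi_j$ is continuous, bounded, and increasing in the positive semidefinite order. Its iterates from $\kappa I$ therefore increase to a fixed point $Q_j$, which is a symmetric measurable function of $x_1,\dots,x_j$. Comparing iterates gives $Q_n\succeq Q_{n-1}$, and so
$$Q_n=\Phi_n(Q_n)\succeq\Phi_n(Q_{n-1})=Q_{n-1}+z_nz_n^\top.\tag{8}$$

Let $h=\mathbb E\,z_n^\top Q_n^{-1}z_n\le1$ and $\ell(x)=z(x)^\top Q_{n-1}^{-1}z(x)$. Multiply the equation $Q_{n-1}=\Phi_{n-1}(Q_{n-1})$ by $Q_{n-1}^{-1}$, and take traces and expectations. By (8) and symmetry,
$$d\ge(n-1)h+\lambda n\,\mathbb E\int\min(\ell,L)\,d\mu_R.$$
Thus $\mathbb E\int\min(\ell,L)\,d\mu_R\le(\gamma-h)/\lambda$. Next, for every $t\ge0$,
$$\frac t{1+t}\le(1-s)^2+s^2\min(t,L).$$
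For $t\le L$ this is a tangent line bound, and for $t>L$ the right side exceeds one. By (8), $z_n^\top Q_n^{-1}z_n\le\ell(x_n)/(1+\ell(x_n))$. Since $x_n$ is independent of $Q_{n-1}$,
$$h\le(1-s)^2+s^2(\gamma-h)/\lambda+\pi_R.$$
By (4), $(1-s)^2+s^2\gamma/\lambda=(1+s^2/\lambda)(1-s)$. We conclude that
$$h\le1-s+\pi_R.\tag{9}$$

**Step 2: A quadratic problem.** Condition on the training inputs, and write $Q=Q_n$ and $\omega=\omega_Q$. Consider triples $(u,\varphi,b)$ consisting of a vector in $\mathbb R^n$, a function, and a vector in $\mathbb R^d$, with the Hilbert norm
$$\|(u,\varphi,b)\|^2=|u|^2+\lambda n\int\omega\varphi^2\,d\mu_R+\kappa|b|^2.$$
For a measurable set $A$ of inputs, put
$$\mathbf e=(\epsilon,0,0),\qquad\iota b=(Zb,\ b^\top z,\ b),\qquad\iota_Ab=(Zb,\ (b^\top z)\mathbf 1_{A^c},\ b).$$
Since $\|\iota b\|^2=b^\top Qb$, the minimizer of $\|\mathbf e-\iota b\|$ is $b_*=Q^{-1}Z^\top\epsilon$. Its residual $\mathbf r=\mathbf e-\iota b_*$ has $\|\mathbf r\|^2=\epsilon^\top(I-ZQ^{-1}Z^\top)\epsilon$. Averaging over noise and inputs, (2) and (9) give
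$$\mathbb E\|\mathbf r\|^2=n(1-h)\ge n(s-\pi_R).\tag{10}$$

Now fix $\epsilon$, $b$, and $A$, and let $\mathbf w=\iota_A(b-b_*)$. The middle component of $\mathbf w$ vanishes on $A$, so
$$\|\mathbf e-\iota_Ab\|^2=\|\mathbf r\|^2-n\int_AW^2\,d\mu_R-2\langle\mathbf r,\mathbf w\rangle+\|\mathbf w\|^2,\qquad W=\sqrt{\lambda\omega}\;b_*^\top z.\tag{11}$$

**Step 3: Replacing the population by a finite sample without bias.** Apply Lemma B.2 with
$$\nu=Bn\,\mu_R,\qquad a=\sqrt{\omega/L}\;z,\qquad M=\kappa I+Z^\top Z.$$
The matrix $Q$ of that lemma is our $Q$. The definition of $\omega$ gives $a^\top Q^{-1}a\le1$, so (7) yields
$$\tilde{\mathbb E}\sum_{x\in G}\psi(x)\le2Bn\int\psi\,d\mu_R\qquad(\psi\ge0).\tag{12}$$
The law of $G$ under $\tilde{\mathbb E}$ depends on the training inputs but not on $\epsilon$, $b$, or $A$.

Evaluate the middle component of each triple at the points of $G$, counted with multiplicity. This gives a finite-dimensional Euclidean space with norm
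$$\|(u,\varphi,b)\|_G^2=|u|^2+\frac1L\sum_{x\in G}\omega(x)\varphi(x)^2+\kappa|b|^2.$$
In this space the residual of $\mathbf e$ after projection onto $\iota\mathbb R^d$ is $\mathbf r_G=\mathbf e-\iota Q_G^{-1}Z^\top\epsilon$. Use the first identity in (6) for the outer components and the second for the middle one. Together with (12), this gives
$$\tilde{\mathbb E}\langle\mathbf r_G,\mathbf w\rangle_G=\langle\mathbf r,\mathbf w\rangle,\qquad\tilde{\mathbb E}\|\mathbf w\|_G^2\le2\|\mathbf w\|^2.\tag{13}$$

For a subset $J$ of the points of $G$, let $E_J$ be spanned by $\iota\mathbb R^d$ and the coordinate vectors of $J$. Let $\Pi_J$ project onto the orthogonal complement of $\iota\mathbb R^d$ in $E_J$. Its rank is at most $|J|$.

When $J=G\cap A$, the vector $\mathbf w$ lies in $E_J$, while $\mathbf r_G$ is orthogonal to $\iota\mathbb R^d$. Hence $\langle\mathbf r_G,\mathbf w\rangle_G=\langle\Pi_J\mathbf e,\mathbf w\rangle_G$. By (13) and Cauchy–Schwarz,
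$$2\langle\mathbf r,\mathbf w\rangle-\|\mathbf w\|^2\le2\,\tilde{\mathbb E}\|\Pi_{G\cap A}\mathbf e\|_G^2.$$
Put $t=T/(8B)$ and $Y_G=\max_{J\subseteq G}\big(\|\Pi_J\mathbf e\|_G^2-t|J|\big)$. By (12), $\tilde{\mathbb E}|G\cap A|\le2Bn\,\mu(A)$. Therefore
$$2\langle\mathbf r,\mathbf w\rangle-\|\mathbf w\|^2\le\tfrac12nT\mu(A)+2\,\tilde{\mathbb E}Y_G.\tag{14}$$

**Step 4: Averaging over the noise.** Take $A=\{\lambda(b^\top z)^2>T\}$. Combine (11) and (14), using $\omega\le1$ and $W^2\le T/2+(W^2-T/2)_+$. We obtain
$$|\epsilon-Zb|^2+n\int\min\big(\lambda(b^\top z)^2,T\big)\,d\mu+\kappa|b|^2\ \ge\ \|\mathbf r\|^2-n\int\Big(W^2-\frac T2\Big)_+d\mu_R-2\,\tilde{\mathbb E}Y_G.\tag{15}$$
The right side does not depend on $b$.

For each $x$, $W(x)$ is a linear form in $\epsilon$ with squared norm $\lambda\omega|ZQ^{-1}z|^2\le\lambda\omega\,z^\top Q^{-1}z\le B$. Lemma B.1 and the inequality $u_+\le e^u$ give
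$$\mathbb E_\epsilon(W^2-T/2)_+\le4\sqrt2\,K^2B\,e^{-T/(8K^2B)}.$$
For fixed $G$, Jensen's inequality and Lemma B.1 give
$$\mathbb E_\epsilon Y_G\le4K^2\log\sum_{J\subseteq G}\big(\sqrt2\,e^{-t/4K^2}\big)^{|J|}\le4\sqrt2\,K^2|G|\,e^{-T/c}.$$
Since $\tilde{\mathbb E}|G|\le2Bn$, the two subtracted terms in (15) have total expectation at most $20\sqrt2\,K^2Bn\,e^{-T/c}\le nc\,e^{-T/c}$.

By (10), the expected infimum over $b$ of the left side of (15) is at least $n(s-\pi_R-ce^{-T/c})$. Let $R\to\infty$ and then $\kappa\downarrow0$. The infimum decreases to its value at $\kappa=0$ and is at most $|\epsilon|^2$. Dominated convergence gives (5). ∎

### B.3 Proofs of Theorem 3.2 and the Corollaries

*Proof of Theorem 3.2.* The function $v$ lies in the span $V$ of $f^*/\sigma$ and the coordinates of $\phi/\sigma$, so we may take $d=p+1$. We may assume that $\gamma=(d+1)/n<2$, $\tau<\infty$, and $\delta<1$, since otherwise (3) is trivial. Put $\lambda=1-\gamma/2$. Then $s=\lambda$ solves (4), and $c=64K^2$.

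Let $t=1/(1+\lambda)$. Apply Theorem 3.4 to $tv$, conditionally on $\phi$ if it is random, and then apply Proposition 3.1:
$$\lambda-ce^{-T/c}\le\mathbb E\big[(\epsilon_I-tU_1)^2+\lambda t^2U_1^2\big]+T\delta.$$
The expression in brackets equals $(1-t)\epsilon_I^2+t(\epsilon_I-U_1)^2$, whose expectation is $(\lambda+\tau)/(1+\lambda)$. Thus
$$\tau\ge\lambda^2-(1+\lambda)\big(T\delta+ce^{-T/c}\big).$$
Take $T=c\log(1/\delta)$, or let $T\to\infty$ if $\delta=0$. This gives
$$\mathbb E(\epsilon_I-v(x_I))^2\ge\Big(1-\frac{d+1}{2n}\Big)_+^2-128K^2\delta\log\frac e\delta,\tag{16}$$
which is (3). The bound for interpolators follows from $2\sqrt{128}<23$. ∎

*Proof of Corollary 3.5.* Apply (5) to the interpolant and let $n\to\infty$. The capped square is bounded and continuous, so $\mathbb E\min(\lambda U^2,T)\ge s-ce^{-T/c}$. Letting $T\to\infty$ gives $\mathbb EU^2\ge s/\lambda$. By (4), $s/\lambda\to1/(\gamma-1)$ as $\lambda\downarrow0$. ∎

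*Proof of Corollary 5.1.* Let $X$ be the $n\times D$ input matrix, and put $\Sigma=(XX^\top/D+\sigma^2I)/(1+\sigma^2)$. The label vector is $\sqrt{1+\sigma^2}\,\Sigma^{1/2}\epsilon$, where $\epsilon$ is standard Gaussian and independent of $X$. The proof of (16) applies to this $\epsilon$ and to $v=f_S/\sqrt{1+\sigma^2}$, with $d=p$ and $K=1$. The left side of (16) is
$$\tfrac1n\mathbb E\|\Sigma^{1/2}-I\|_F^2\le\tfrac1n\mathbb E\|\Sigma-I\|_F^2\le(n+1)/D.\qquad∎$$

### B.4 Proof of Theorem 3.6

Put $k=p+1-n$ and $\ell=\lceil\log(1/\zeta)\rceil$. The claim is trivial if $\ell\le1$. Otherwise put $\alpha=\sqrt\ell$, $a=k\ell$, $N=n+a$, and $j=a-k$. Since $U_1=\epsilon_I$, the true positive rate of $\mathcal A_\alpha$ is at least $1-e^{-\ell/2}\ge1-\sqrt\zeta$.

Let $q$ be its false positive rate. By Jensen's inequality, $q^a$ is at most the probability that $|v|\le\alpha$ at each of $a$ fresh inputs. Generate these and the training inputs by drawing $N$ inputs and declaring a uniform $a$-subset $J$ to be the fresh ones.

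The evaluations of the space $V$ from Section B.3 on the $N$ inputs form a subspace of dimension at most $p+1=N-j$. Before drawing $J$, choose a $j\times N$ matrix $C$ with orthonormal rows that annihilates this subspace. Write $C_J$ for its columns in $J$. The event above implies
$$C_{J^c}\epsilon\in\{C_Jw:|w|^2\le\alpha^2a\}.$$

Let $\vartheta_1,\dots,\vartheta_j\in[0,1]$ be the eigenvalues of $C_JC_J^\top$. The Gaussian vector $C_{J^c}\epsilon$ has covariance $I-C_JC_J^\top$. If some $\vartheta_i=0$, the inclusion has conditional probability zero. Otherwise it says that $\sum_ig_i^2(1-\vartheta_i)/\vartheta_i\le\alpha^2a$ for independent standard Gaussians $g_i$. By the exponential Markov inequality and $\alpha\ge1$, its conditional probability is at most
$$e^{a/2}\prod_{i=1}^j\Big(1+\frac{1-\vartheta_i}{\alpha^2\vartheta_i}\Big)^{-1/2}\le e^{a/2}\alpha^j\det(C_JC_J^\top)^{1/2}.$$

A fixed $j$-subset lies in $J$ with probability at most $(a/N)^j$. The Cauchy–Binet formula and $CC^\top=I$ therefore give $\mathbb E_J\det(C_JC_J^\top)\le(a/N)^j$. Since $\alpha^2a/N\le\ell^2\zeta$,
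$$q\le\sqrt e\,\big(\ell\sqrt\zeta\big)^{1-1/\ell}\le e\ell\sqrt\zeta.$$
The advantage is at least $1-(e\ell+1)\sqrt\zeta\ge1-4\sqrt\zeta\log(e/\zeta)$. ∎

### B.5 Proofs of Theorems 4.1 and 4.2

We first record three facts common to both constructions.

*Residuals.* The matrix $Z$ is independent of $(\hat\beta,r)$. The usual least squares formulas give $\mathbb E|\hat\beta-\beta|^2=k/(n_0-k-1)\to0$ and $\mathbb E|r-\epsilon|^2=o(n)$. Given $\hat\beta$, the $r_i$ with $i>n_0$ are i.i.d. $\mathcal N(0,1+|\hat\beta-\beta|^2)$.

*Symmetry.* The optimal advantage is the total variation distance between the adversary's two views. The event $I\le n_0$ contributes $o(1)$, so we fix a member $i>n_0$. Under either value of $m$, the law of $(u_0,\hat\beta,z_0,b)$ is unchanged when one orthogonal map is applied to both $z_0$ and $b$. The white-box distance is therefore that between the laws of the invariants
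$$(Y,\ |b|,\ b^\top z_0),\qquad Y=(u_0,\hat\beta,|z_0|).$$
The variable $Y$ has the same law in both cases. We say a statistic is *asymptotically* $P$ if the expected total variation distance between $P$ and its conditional law given $Y$ tends to zero.

*Independent projections.* Suppose that $|w|\to\rho>0$ in probability and that the direction of $z_0$ is uniform given $(Y,w)$. Then $w^\top z_0$ is asymptotically $\mathcal N(0,\rho^2)$. This follows from $|z_0|^2/(p-k)\to1$ and Scheffé's lemma, applied to the density of one coordinate of a uniform unit vector.

*Proof of Theorem 4.2.* Both choices satisfy $Zb=r$, so both interpolate. For a member, $b^\top z_0=r_i$ is asymptotically $\mathcal N(0,1)$.

Given $r$, the ratio $|r|^2/|b_0|^2$ is chi-squared with $p-k-n+1$ degrees of freedom. Hence $|b_0|^2\to1/(\gamma-1)$ in probability and in $L^1$. For a non-member, $b_0^\top z_0$ is thus asymptotically $\mathcal N(0,1/(\gamma-1))$. The view in (a) is a function of $(u_0,\hat\beta,z_0,b_0^\top z_0)$, in which the direction of $z_0$ is uniform and independent of the rest. This bounds the limiting advantage by $\mathsf A(\gamma)$. Thresholding $|f_S(x_0)-f^*(x_0)|$ in the appropriate direction attains it.

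In (b), $|b|=1$ with probability tending to one. So $b^\top z_0$ is asymptotically $\mathcal N(0,1)$ for non-members too, and the white-box advantage vanishes. The test error is $1+\mathbb E|\hat\beta-\beta|^2+\mathbb E\max(1,|b_0|^2)\to2$. ∎

*Proof of Theorem 4.1.* We treat both parts together by shrinking the largest residuals before fitting. Choose $\alpha$ with $\Pr(|\epsilon|>\alpha)=\delta$, taking $\alpha=\infty$ and $\delta=0$ in part (a). For a constant $c\in(0,1)$ chosen below, put
$$\psi(t)=t-ct\,\mathbf 1[|t|>\alpha],\qquad w=\mathbb E[\epsilon^2;\,|\epsilon|>\alpha],$$
$$\chi=\mathbb E\,\epsilon\psi(\epsilon)=1-cw,\qquad\eta=\mathbb E\psi(\epsilon)^2-1=-(2c-c^2)w.$$
For small $\delta$, the equation $\gamma=2h+\eta h(2-h)$ has a solution $h$ near $\gamma/2$, so that $0<h<\min(1,\gamma)$. Define
$$\lambda=\frac{(\gamma-h)(1-h)}h,\qquad\rho^2=\frac h{2-h},\qquad Q=Z^\top Z+n\lambda I,$$
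$$\tilde b=Q^{-1}Z^\top\psi(r),\qquad b=\frac{h\chi\rho}{\rho^2+\eta h^2}\cdot\frac{\tilde b}{|\tilde b|}.$$
At $\delta=0$ this is the estimator in (a). These choices give
$$\gamma-h^2=(1+\eta)h(2-h),\qquad h^2+(1-h)^2\rho^2=\rho^2.\tag{17}$$

*Training error.* By the Marchenko–Pastur theorem [24], $\operatorname{tr}Q^{-1}\to a(\lambda)$ and $n\operatorname{tr}Q^{-2}\to-a'(\lambda)$ in probability, where $a(\lambda)>0$ solves $\lambda a+a/(1+a)=\gamma$. At our $\lambda$ we have $a=h/(1-h)$. Put $H=ZQ^{-1}Z^\top$. Differentiating the equation for $a$ gives
$$\operatorname{tr}(ZQ^{-2}Z^\top)\to a+\lambda a'=\frac{h^2}{\gamma-h^2},\qquad\frac{\operatorname{tr}H}n\to h,\qquad\frac{\operatorname{tr}H^2}n\to h^2+\frac{(1-h)^2h^2}{\gamma-h^2}.$$
The matrices $nZQ^{-2}Z^\top$, $H$, and $H^2$ have bounded norm, are independent of $r$, and have laws invariant under orthogonal conjugation. Their bilinear forms in $r/\sqrt n$ and $\psi(r)/\sqrt n$ therefore concentrate around the normalized trace times the inner product. With (17), this gives the limits in probability
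$$|\tilde b|^2\to\rho^2,\qquad r^\top Z\tilde b/n\to h\chi,\qquad|Z\tilde b|^2/n\to\rho^2+\eta h^2.$$
The variables $|r-Zb|^2/n\le2|r|^2/n+2|b|^2\|Z\|_{\mathrm{op}}^2/n$ are uniformly integrable, because $|b|$ is constant. Hence
$$1-\lim\tau=\frac{R\chi^2}{1+R\eta},\qquad R=h(2-h).\tag{18}$$
At $\delta=0$ this yields $\lim\tau=(1-\gamma/2)^2$.

For (b), write $h_0=\gamma/2$, $R_0=h_0(2-h_0)$, and $M=1+h_0(1-h_0)>1$. Then $h=h_0-\eta R_0/2+O(\eta^2)$, and (18) equals $R_0\big(1-2cw-M\eta+O(w^2)\big)$. Taking $c=1-1/M$ makes this
$$R_0\Big(1+\frac{(M-1)^2}M\,w+O(w^2)\Big).$$
Since $w\sim2\delta\log(1/\delta)$ as $\delta\to0$, the stated training error follows.

*Advantage.* As $|b|$ is constant, it suffices to study $F=\rho\,\tilde b^\top z_0/|\tilde b|$. For a non-member, $F$ is asymptotically $\mathcal N(0,\rho^2)$.

For the member $i$, let $Q_-$ and $\tilde b_-$ be computed without row $i$, and put $g=\tilde b_-^\top z_i$. The Sherman–Morrison formula gives
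$$\tilde b=\tilde b_-+\frac{Q_-^{-1}z_i}{1+z_i^\top Q_-^{-1}z_i}\,\big(\psi(r_i)-g\big).$$
Here $z_i^\top Q_-^{-1}z_i\to h/(1-h)$ and $|Q_-^{-1}z_i|\to0$ in probability. Also $|\tilde b_-|\to\rho$, so $g$ is asymptotically $\mathcal N(0,\rho^2)$.

Condition on everything except $\epsilon_i$. Then $r_i$ is Gaussian with variance one and mean $o_P(1)$. On any fixed compact subinterval of $[-\alpha,\alpha]$, the map $r_i\mapsto F$ and its derivative differ by $o_P(1)$ from the affine map $r_i\mapsto hr_i+(1-h)g$ and its derivative. By change of variables, the conditional law of $F$ is within $\delta+o_P(1)$ in total variation of $\mathcal N((1-h)g,h^2)$.

Averaging over $g$ and using (17), the law of $F$ given $Y$ is within $\delta+o(1)$ of $\mathcal N(0,\rho^2)$ in expected total variation. This proves both advantage bounds. ∎
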